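# COUNTERFACTUAL DELAYED FEEDBACK LEARNING WITHOUT TIME INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When outcomes arrive with a delay, a unit that has not yet responded looks the same as one that never will. Existing identifiability theorems for heterogeneous treatment effects in this setting require the observation time to be independent of the response time given the covariates. This can fail when recent units differ from older ones in unrecorded ways. We allow the two times to depend on each other through finitely many hidden types with unspecified distributions, and use no proxies or instruments. For regular mixtures, we give a necessary and sufficient condition for identifying the effects on the eventual outcome and on the response time. The condition holds generically, and it is automatic with one type, which is the previously known case. We also prove identifiability under unspecified analytic dependence, and under hidden confounding when the treatment has an onset lag. Finally, we construct an estimator, MBR-DF (Multiscale Bridge Regression with Delayed Feedback), and determine the exact minimax rate. With $r\ge2$ types, $m$ covariates and smoothness $\beta$, the ordinary regression rate is attainable if and only if $m>(2r-4)\beta$.

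## 1 INTRODUCTION

Decisions in marketing and medicine often depend on the heterogeneous treatment effect (HTE) on an outcome that takes time to appear. A purchase may follow an advertisement by weeks, so a log extracted today labels many future buyers as negatives (Chapelle, 2014).

The paper *Counterfactual Delayed Feedback Learning* (Anonymous, n.d.), henceforth CDFL, studies this problem using potential response times. Its Theorem 1 identifies the HTE on the eventual outcome. Its Theorem 2 identifies the HTE on the response time among units that respond under both treatments. Both theorems assume *time independence*: given the covariates, the length of observation carries no information about the response. Recent work on causal cure models also assumes independent censoring (Wang et al., 2024; Linero et al., 2026; Torrini et al., 2026).

However, the observation time in a log is the age of the record. Time independence therefore requires last month's arrivals to behave like yesterday's. If a promotion changes the share of bargain hunters, and this trait is unrecorded, the assumption fails. Section 4 gives a randomized experiment in which the usual correction for delay then has the wrong sign.

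We show that the log itself can correct this bias. It records the observation time of every unit, including those who have responded. Old cohorts contain the hidden types in different proportions, so comparing them reveals how early responses relate to eventual ones within types. This relation transfers to young cohorts, for which only early responses are available.

Our contributions are the following.

- We identify both HTEs under an unknown finite number of hidden types. For regular mixtures, we characterize identifiability exactly (Theorems 1 and 2).
- We cover a continuum of types, including analytic copulas of unspecified form and arbitrary multiplicative frailties (Theorem 3).
- We allow the hidden type to confound the treatment as well, provided the treatment has an onset lag (Theorem 4).
- We propose MBR-DF and prove matching minimax bounds, including the logarithmic factor at the phase transition (Theorem 5).

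## 2 HETEROGENEOUS TREATMENT EFFECT WITH INFORMATIVE OBSERVATION TIME

### 2.1 Notation and Setup

Each unit has covariates $X\in\mathbb R^m$, a treatment $W\in\{0,1\}$, an observation time $T\in(0,\infty)$, and potential response times $D(0),D(1)\in(0,\infty]$. Its eventual potential outcomes are $Y(w)=\mathbb I(D(w)<\infty)$. We assume consistency, $D=D(W)$, and that both treatments have positive probability given $X$. We observe

$$O=(X,W,T,\tilde D),\qquad \tilde D=\begin{cases}D,&D\le T,\\ \text{pending},&D>T.\end{cases}$$

This is the input of Algorithm 1 in CDFL. The proofs there use $T$ only for pending units, whereas ours also use it for responders. Without this information, dependence between $D$ and $T$ could not even be detected (Tsiatis, 1975).

Throughout Section 2 we fix $x$ and condition on $X=x$. We write $P_w$ for the law of $(D,T)$ in arm $W=w$. Two full-data laws are *equivalent* if they give the same law of $O$. A parameter is *identifiable at $P$* in a model if it takes the same value at every member equivalent to $P$. It is *identifiable* if this holds at every $P$ in the model.

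### 2.2 Parameters of Interest

The estimands are those of CDFL:

- the HTE on the eventual outcome, $\tau(x)=\mathbb E[Y(1)-Y(0)\mid X=x]$;
- the HTE on the response time, $\tau_D(x)=\mathbb E[D(1)-D(0)\mid Y(0)=Y(1)=1,X=x]$.

CDFL identifies $\tau(x)$ under (S1)–(S3) below, and $\tau_D(x)$ under (S1)–(S5).

- **(S1)** $W\perp(D(0),D(1))\mid X$.
- **(S2)** $T\perp(D(0),D(1),W)\mid X$.
- **(S3)** The upper endpoint of the finite response times is strictly below that of $T$. We read this conditionally on $X$, as its use in the proof requires.
- **(S4)** $Y(0)\le Y(1)$.
- **(S5)** $(W,Y(w))\perp D(1-w)\mid Y(1-w),X$ for $w=0,1$.

### 2.3 Identifiability Results

We work with the following assumptions.

**Assumption 1 (Unconfoundedness).** $W\perp(D(0),D(1))\mid X$.

**Assumption 2 (Latent Time Independence).** In each arm $w$ there is an unobserved type $U$, taking finitely many values $1,\dots,r_w$ with positive probabilities, such that $T\perp D\mid U,W=w,X$.

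**Assumption 3 (Weak Time Sufficiency).** For all $w$ and $c>0$, $P_w(c\le D<\infty)>0$ implies $P_w(c\le D\le T)>0$.

**Assumption 4 (Mean Principal Ignorability).** The event $Y(0)=Y(1)=1$ has positive probability, and for $w=0,1$,
$$\mathbb E[D(w)\mid Y(0)=Y(1)=1]=\mathbb E[D(w)\mid Y(w)=1]=:\mu_w<\infty .$$

Assumption 2 lets $T$ depend arbitrarily on the type and on the treatment. Assumption 3 says that if late responses occur, some of them are seen. It permits unbounded delays, such as the exponential delays in the experiments of CDFL, which violate (S3).

Fix an arm and drop $w$ from the notation. Assumption 2 says that
$$P=\sum_{k=1}^r F_k\otimes G_k,\qquad F_k=P(D\in\cdot\mid U=k),\quad G_k=P(T\in\cdot\,,U=k).$$
Define vectors in $\mathbb R^r$ by $F(h)=(\int h\,dF_k)_k$, $G(E)=(G_k(E))_k$ and $\omega=G((0,\infty))$.

Let $\mathcal H_a$ be the bounded Borel functions on $(0,\infty]$ that are constant on $(a,\infty]$. For $h\in\mathcal H_a$, the value $h(D)$ is observed whenever $T\ge a$. Put
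$$A_a=\{F(h):h\in\mathcal H_a\},\qquad B_c=\operatorname{span}\{G(E):E\subset[c,\infty)\}.$$
With $\mathcal T=\{a:P(T\le a)>0\}$ and $\mathcal D=\{c>0:P(c\le D<\infty)>0\}$, define
$$\mathcal A=\bigcap_{a\in\mathcal T}A_a,\qquad \mathcal B=\bigcap_{c\in\mathcal D}B_c,$$
where an empty intersection is $\mathbb R^r$. Thus $\mathcal A$ describes the differences between types that are visible in the youngest cohorts. The space $\mathcal B$ is spanned by the type compositions of the oldest cohorts.

For a function $\varphi$ of the response time, consider three conditions:
$$\textbf{(C1)}\ \ F(\varphi)\in\mathcal A,\qquad \textbf{(C2)}\ \ \omega\in\mathcal B,\qquad \textbf{(C3)}\ \ \mathcal B^\perp\subset\mathcal A .$$

We call a law *regular* if, in both arms:

- the $F_k$ are linearly independent, mutually absolutely continuous, and have an atom at $\infty$;
- the $G_k$ are linearly independent and mutually absolutely continuous.

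All proofs are in Appendix A.2.

**Theorem 1.** *Let $\varphi(s)=\mathbb I(s<\infty)$.*

*(i) The HTE $\tau(x)$ is identifiable in the model of all laws satisfying Assumptions 1–3 and, in both arms, (C1) and (C2). No bound on the number of types is needed.*

*(ii) Let $P$ be regular and satisfy Assumptions 1–3 with $r_0$ and $r_1$ types. Consider the model of all laws satisfying Assumptions 1–3 with at most $r_w$ types in arm $w$. In this model, $\tau(x)$ is identifiable at $P$ if and only if $P$ satisfies (C1)–(C3) in both arms.*

In part (ii), the competing laws need not be regular or satisfy any of (C1)–(C3).

**Theorem 2.** *Add Assumption 4 to the models, and use $\varphi_w(s)=(s-\mu_w)\mathbb I(s<\infty)$ in arm $w$, with $\varphi_w(\infty)=0$. Then Theorem 1(i) holds for $\tau_D(x)$. So does Theorem 1(ii), provided the finite response times are nondegenerate in each arm of $P$.*

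The next result shows that the conditions are mild.

**Proposition 1.** *(i) Conditions (S1)–(S3) imply Assumptions 1–3 with $r_w=1$ and $\mathcal A=\mathcal B=\mathbb R$. If $\tau_D(x)$ is defined, adding (S5) gives Assumption 4.*

*(ii) Fix $r$, and consider the pairs $(F,G)$ whose components have Lebesgue densities on $(0,\infty)$, with the total variation metric. Assumption 3 and the equalities $A_a=B_c=\mathbb R^r$ for all $a,c>0$ hold on a dense $G_\delta$ set.*

Thus, for the data $O$, the two theorems of CDFL follow from the one-type case. For a continuum of types we replace Assumption 2 as follows.

**Assumption 2′ (Analytic Dependence).** In each arm, $D$ has no finite atoms and $q=\sup\mathcal D\in(0,\infty]$. There is a continuous, strictly increasing function $\alpha$ such that a version of the conditional law satisfies
$$P_w(D\le s\mid T=t)=\Phi_t(\alpha(s)),\qquad 0<s<q,$$
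with each $\Phi_t$ real analytic on $\alpha((0,q))$.

Both $\alpha$ and $\Phi_t$ are unknown, and no smoothness in $t$ is required. Two large classes satisfy this assumption.

- *Copula models.* Let $T$ be continuous, and let the distribution function $\alpha$ of $D$ be continuous on $(0,\infty)$ and strictly increasing on $(0,q)$. Any copula that is analytic on $(0,1)^2$ is allowed, including the Gaussian, Frank, Gumbel and positively dependent Clayton copulas. The family need not be known.
- *Frailty models.* Let $P_w(D>s\mid U,T)=e^{-U\alpha(s)}$ with $\alpha(0)=0$ and $U\ge0$ not identically zero. The joint law of $(U,T)$ is otherwise arbitrary, since Laplace transforms are analytic on $(0,\infty)$.

**Theorem 3.** *Under Assumptions 1, 2′ and 3, the laws $P_0,P_1$ and the HTE $\tau(x)$ are identifiable. Adding Assumption 4 identifies $\tau_D(x)$.*

Finally, the hidden type may also influence the treatment.

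**Assumption 1′ (Latent Unconfoundedness with Onset Lag).** One variable $U\in\{1,\dots,r\}$ serves for both arms in Assumption 2, and $W\perp(D(0),D(1))\mid U,X$. For some $\ell\ge0$, the laws of $D(0)$ and $D(1)$ given $(U,X)$ agree on $(0,\ell]$.

**Theorem 4.** *Consider the laws satisfying Assumptions 1′, 2 and 3 with $A_\ell=\mathcal A=\mathcal B=\mathbb R^r$ in both arms, where $r$ and $\ell$ are unknown. In this model the marginal laws of $D(0)$ and $D(1)$, and hence $\tau(x)$, are identifiable. Adding Assumption 4 identifies $\tau_D(x)$.*

The case $r=1$, $\ell=0$ again gives the theorems of CDFL. If $A_a=\mathbb R^r$ for all $a>0$, as in Proposition 1(ii), then any positive lag suffices.

## 3 MBR-DF: MULTISCALE BRIDGE REGRESSION WITH DELAYED FEEDBACK

We now estimate both HTEs at a point $x_0\in[0,1]^m$ from $n$ independent records. The difficulty comes from cohorts with $T$ near zero, in which the types are hard to distinguish.

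Fix $m\ge1$, $\beta>0$, $L\ge2$, integers $2\le r\le M$, and a partition of $(1,\infty)$ into nonempty intervals $E_1,\dots,E_M$. Let $\|\cdot\|_\beta$ be the usual Hölder norm on $[0,1]^m$.

The class $\mathcal P_r$ consists of laws satisfying Assumptions 1, 2 and 4 at every $x$, with $r$ types per arm. We require that $X$ has a density on $[0,1]^m$ with values in $[1/L,L]$, that $P(W=w\mid X)\ge1/L$, and that the following hold in each arm.

- **(R1)** Finite response times lie in $(0,1]$, where $F_k$ has a density $f_k(s\mid x)$ with integral at least $1/L$. It is $C^{r-1}$ in $s\in[0,1]$, and $\|\partial_s^lf_k(s\mid\cdot)\|_\beta\le L$ for all $s$ and $0\le l\le r-1$.
- **(R2)** On $(0,1]$, $G_k$ has a density with $\|g_k(t\mid\cdot)\|_\beta\le L$ for all $t$. The entries $Q_{ik}(x)=G_k(E_i\mid x)$ satisfy $\|Q_{ik}\|_\beta\le L$.
- **(R3)** Let $\Omega$ be the $r\times r$ matrix with $k$th row $(1,f_k(0\mid x_0),\dots,\partial_s^{r-2}f_k(0\mid x_0))$. Both $\Omega$ and $Q(x_0)$ have smallest singular value at least $1/L$.

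Condition (R3) is a quantitative form of $\mathcal A=\mathcal B=\mathbb R^r$.

**Theorem 5.** *For sufficiently large fixed $L$, as $n\to\infty$,*
$$\inf_{\hat\tau}\sup_{\mathcal P_r}\mathbb E|\hat\tau-\tau(x_0)|\ \asymp\ \inf_{\hat\tau_D}\sup_{\mathcal P_r}\mathbb E|\hat\tau_D-\tau_D(x_0)|\ \asymp\ \rho_n,$$
*where*
$$\rho_n=\begin{cases}n^{-\beta/(2\beta+m)},&m>(2r-4)\beta,\\[2pt] n^{-1/(2r-2)}(\log n)^{(2r-3)/(2r-2)},&m=(2r-4)\beta,\\[2pt] n^{-1/(2r-2)},&m<(2r-4)\beta.\end{cases}$$
*MBR-DF attains this rate. It can do so without knowing $r\in\{2,\dots,M\}$.*

The first rate is that of nonparametric regression with fully observed outcomes (Stone, 1980). With two types, it holds for every $m$ and $\beta$.

To define the estimator, put $\gamma=m/\beta$, $\kappa=2r-4$ and $p=(\gamma+\kappa)/(2\gamma)$. Let
$$d_n=\begin{cases}n^{-1/(2+\max(\gamma,\kappa))},&\gamma\ne\kappa,\\ (n\log n)^{-1/(2+\kappa)},&\gamma=\kappa,\end{cases}\qquad \delta_j=\frac{2^{-j}}{2ML^2},$$
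and let $J$ be the largest $j$ with $\delta_j\ge d_n$. Divide the observation times into $I_0=[\delta_0,\infty)$ and $I_j=[\delta_j,\delta_{j-1})$ for $1\le j\le J$. Cohort $j$ uses the covariate bandwidth $\eta_j\le1$ given by
$$\eta_j^\beta=d_n^{\max(1,p)}\delta_j^{-p}.$$
Younger cohorts are therefore pooled over wider covariate windows.

Let $\pi_l$ be the $\mathrm{Beta}(l,l)$ density, and let $\psi_l=(-1)^{l-1}\pi_l^{(l-1)}$. Define the early-response features
$$Z_j=\Big(1,\ \big(\delta_j^{-l}\,\psi_l(D/\delta_j)\,\mathbb I(D\le\delta_j)\big)_{l=1}^{r-1}\Big)^{\!\top},$$
which are observed when $T\ge\delta_j$. Put $R=(\mathbb I(T\in E_i))_{i\le M}$.

Split the sample into halves, and fix an arm $w$. Let $S_\eta[V]$ be the value at $x_0$ of the least squares polynomial of degree less than $\beta$, fitted to $V$ over units with $W=w$ and $|X-x_0|_\infty\le\eta$. Set it to zero if the fit is not unique. Take $\varphi$ to be $\varphi_Y(s)=\mathbb I(s\le1)$ or $\varphi_D(s)=s\,\mathbb I(s\le1)$.

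**Bridge Step.** On the first half, compute $\hat N_j=S_{\eta_j}[RZ_j^\top]$ and $\hat y_j=S_{\eta_j}[R\varphi(D)]$. Then solve
$$\hat b_j\in\operatorname*{argmin}_{|b|\le2L\sqrt r}\ |\hat N_jb-\hat y_j| .$$

**Imputation Step.** On the second half, compute $\hat v_j=S_{\eta_j}[Z_j\mathbb I(T\in I_j)]$. Let $\hat\theta_w(\varphi)$ be $\sum_{j=0}^J\hat b_j\cdot\hat v_j$, clipped to $[0,1]$.

The estimates are
$$\hat\tau=\hat\theta_1(\varphi_Y)-\hat\theta_0(\varphi_Y),\qquad \hat\tau_D=\hat\mu_1-\hat\mu_0,\qquad \hat\mu_w=\frac{\hat\theta_w(\varphi_D)}{\max\{\hat\theta_w(\varphi_Y),1/L\}} .$$

## 4 NUMERICAL EXAMPLES

The following are population calculations without covariates.

**Sign Reversal.** Take two equally likely types, with treatment randomized independently of $(U,T)$ and the distributions in Table 1.

Table 1: Distributions given the hidden type.

| Type | $T=1,2,3$ | $D(0)=1,2,\infty$ | $D(1)=1,2,\infty$ |
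|---|---|---|---|
| 1 | 0.8, 0.1, 0.1 | 0.1, 0.2, 0.7 | 0.1, 0.6, 0.3 |
| 2 | 0.1, 0.3, 0.6 | 0.2, 0.4, 0.4 | 0.2, 0.2, 0.6 |

The observed hazard at time 1 is $0.15$ in both arms. At time 2 it is $4/9$ under control and $3/9$ under treatment. Hence the product-limit formula, which is valid under (S2), gives a negative effect.

Here $\mathcal A=\mathcal B=\mathbb R^2$, so Theorem 1 applies. Solving $\mathbb E[Y-h(D)\mid T=t,W=w]=0$ for $t=2,3$ and $h\in\mathcal H_1$ gives $h=3\,\mathbb I(D=1)$ under control and $h=1-3\,\mathbb I(D=1)$ under treatment. Averaging these functions over all units recovers the true positive effect (Table 2).

Table 2: Population values of four approaches.

| Approach | Control | Treated | Effect |
|---|---|---|---|
| Treat pending units as negative | 0.350 | 0.300 | −0.050 |
| Keep only units with $T\ge2$ | 0.364 | 0.273 | −0.091 |
| Product-limit formula | 0.528 | 0.433 | −0.094 |
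| Theorem 1 (equal to the truth) | **0.450** | **0.550** | **+0.100** |

**Role of (C3).** Take two equally likely types. Let $D$ have probabilities $(0.1,0.1,0.3,0.5)$ and $(0.1,0.3,0.1,0.5)$ on $\{1,2,3,\infty\}$. Let $T$ have probabilities $(0.2,0.4,0.4)$ and $(0.4,0.2,0.4)$ on $\{1,2,3\}$. Then $\mathcal A=\mathcal B=\operatorname{span}\{(1,1)\}$. Conditions (C1) and (C2) hold for the eventual outcome while (C3) fails, so (C3) cannot be omitted from Theorem 1(ii).

## 5 CONCLUSION

Treatment effects under delayed feedback remain identifiable under broad forms of hidden dependence between observation and response times. For regular finite mixtures we found the exact condition, and for smooth finite mixtures the exact minimax rate.

Several limitations remain. The effect on response time still needs mean principal ignorability. Theorems 3 and 4 give no estimation rates. MBR-DF uses a known response horizon and known $\beta$ and $L$, and we have not evaluated it on data.

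## REFERENCES

A. Agarwal, M. Dahleh, D. Shah, and D. Shen. Causal matrix completion. In *COLT*, 2023.

Anonymous. Counterfactual delayed feedback learning. Manuscript under double-blind review, n.d.

A. Bordino, T. B. Berrett, and O. Klopp. Estimation of linear functionals in multilayer panels under staggered adoption. arXiv:2607.06330, 2026.

O. Chapelle. Modeling delayed feedback in display advertising. In *KDD*, 2014.

M. Delhelle, A. El Ghouch, and I. Van Keilegom. Copula based dependent censoring in cure models with covariates. arXiv:2608.26212, 2026.

M.-H. Descary and V. M. Panaretos. Functional data analysis by matrix completion. *Annals of Statistics*, 47, 2019.

J. P. Fine, H. Jiang, and R. Chappell. On semi-competing risks data. *Biometrika*, 88, 2001.

D. Hayden, D. K. Pauler, and D. Schoenfeld. An estimator for treatment comparisons among survivors in randomized trials. *Biometrics*, 61, 2005.

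A. Hayes and K. Rohe. Co-factor analysis of citation networks. arXiv:2408.14604, 2024.

G. Imbens, N. Kallus, and X. Mao. Controlling for unmeasured confounding in panel data using minimal bridge functions. arXiv:2108.03849, 2021.

M. A. Kaashoek and H. J. Woerdeman. Unique minimal rank extensions of triangular operators. *Journal of Mathematical Analysis and Applications*, 131:501–516, 1988.

L. Lakhal, L.-P. Rivest, and B. Abdous. Estimating survival and association in a semicompeting risks model. *Biometrics*, 64, 2008.

A. R. Linero, F. J. Rubio, and P. Basak. Bayesian causal machine learning for cure models. arXiv:2606.11405, 2026.

M. Lipsitch, E. Tchetgen Tchetgen, and T. Cohen. Negative controls: A tool for detecting confounding and bias in observational studies. *Epidemiology*, 21, 2010.

R. A. Maller and S. Zhou. Estimating the proportion of immunes in a censored sample. *Biometrika*, 79, 1992.

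W. Miao, Z. Geng, and E. Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 105, 2018.

C. J. Stone. Optimal rates of convergence for nonparametric estimators. *Annals of Statistics*, 8, 1980.

L. Tedesco. Nonparametric identification and estimation of Archimedean copula models for dependent censoring with one excluded covariate. arXiv:2612.01374, 2026.

E. Torrini, M. Amico, N. Molinari, and C. Berenfeld. A Bayesian approach to causal cure models. arXiv:2607.19050, 2026.

A. Tsiatis. A nonidentifiability aspect of the problem of competing risks. *PNAS*, 72, 1975.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

Y. Wang, Y. Deng, and X.-H. Zhou. Causal inference for time-to-event data with a cured subpopulation. *Biometrics*, 80, 2024.

A. Ying. Proximal survival analysis to handle dependent right censoring. *Journal of the Royal Statistical Society, Series B*, 86, 2024.

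## A APPENDIX

### A.1 Related Work

The closest work is CDFL, from which we take the setting and estimands. Wang et al. (2024) and Torrini et al. (2026) identify principal effects in cure models through substitution variables or Cox models, while retaining independent censoring. Two of our relaxations are already known in that case. Assumption 3 reduces to sufficient follow-up in the sense of Maller & Zhou (1992). Monotonicity is unnecessary under ignorability conditions like Assumption 4 (Hayden et al., 2005), and CDFL's proof of its Theorem 2 does not use it. Our contribution concerns time independence, hidden confounding and the resulting rates.

The record $O$ has the form of semi-competing risks data, which are commonly analyzed with a specified copula family (Fine et al., 2001; Lakhal et al., 2008). Theorems 1–3 need no such family. For ordinary censored data, Delhelle et al. (2026) use parametric copulas and margins, Tedesco (2026) uses an Archimedean copula and an excluded covariate, and Ying (2024) uses two sets of measured proxies. These three papers do not observe $T$ after a response, so our results do not contain theirs.

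We borrow bridge functions from proximal inference (Miao et al., 2018). Imbens et al. (2021) build such functions from early panel outcomes. Theorem 4 uses responses before onset as a negative control outcome, in the sense of Lipsitch et al. (2010).

Conditions (C1) and (C2) are analogues of the span conditions of Agarwal et al. (2023). Hayes & Rohe (2024) and Bordino et al. (2026) treat triangular or staggered arrays using fully observed blocks of full rank. Kaashoek & Woerdeman (1988) study uniqueness of the entire minimal rank extension of a triangular operator, and our dimension count is in that tradition. Theorems 1 and 2 characterize individual causal functionals of a probability law, even when the extension is not unique and no cohort is fully observed. Analytic continuation of a partly observed kernel is used for covariances by Descary & Panaretos (2019). In Theorem 3, the time scale on which analyticity holds is also unknown.

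### A.2 Theorems and Proofs

A prime always refers to a second law and never to a derivative.

#### A.2.1 The Proofs of Theorems 1 and 2

Fix an arm. Let $P,P'$ be two laws of $(D,T)$ that satisfy Assumption 3 and give the same law of $(T,\tilde D)$. They share $\mathcal T$. They also share $\mathcal D$, since Assumption 3 gives $\mathcal D=\{c>0:P(c\le D\le T)>0\}$. Under either law, $T\in\mathcal T$ and $D\in\mathcal D\cup\{\infty\}$ almost surely.

For an integrable real function $h$, let $Kh$ be the signed measure $E\mapsto\mathbb E[h(D)\mathbb I(T\in E)]$. Equality of the observed laws gives
$$Kh(E)=K'h(E)\qquad\text{for }h\in\mathcal H_c,\ E\subset[c,\infty).\tag{1}$$
Under Assumption 2, $Kh(E)=F(h)\cdot G(E)$.

**Lemma 1.** *Suppose that $P,P'$ satisfy Assumption 2 and $\mathcal D\ne\emptyset$. There exist $a_0\in\mathcal T$ and $c_0\in\mathcal D$ such that:*

*(a) $Kh=K'h$ on all of $(0,\infty)$ for every $h\in\mathcal H_{a_0}$;*

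*(b) $Kh=K'h$ on $[c_0,\infty)$ for every $h$ integrable under both laws.*

*Proof.* Stack $\bar F=(F,F')$ and $\bar G=(G,-G')$, so that $Kh(E)-K'h(E)=\bar F(h)\cdot\bar G(E)$. Define $\bar A_c$ and $\bar B_a$ from $\bar F$ and $\bar G$ as in Section 2.3. By (1), $\bar A_c\perp\bar B_c$ for every $c$.

The spaces $\bar B_a$, $a\in\mathcal T$, are nested subspaces of a finite-dimensional space. They therefore have a largest member $\bar B_{a_0}$. Choose nonincreasing $a_i\in\mathcal T$ with $\bigcup_i[a_i,\infty)=\mathcal T$. For every Borel set $E$,
$$\bar G(E)=\lim_i\bar G(E\cap[a_i,\infty))\in\bar B_{a_0}.$$
This vector is orthogonal to $\bar A_{a_0}$, which proves (a).

Likewise, the spaces $\bar A_c$, $c\in\mathcal D$, have a largest member $\bar A_{c_0}$. Choose nondecreasing $c_i\in\mathcal D$ with $\bigcup_i(0,c_i]=\mathcal D$. Let $h_i$ equal $h\,\mathbb I(|h|\le i)$ on $(0,c_i]$ and $h(\infty)$ elsewhere. Then $h_i\in\mathcal H_{c_i}$, and dominated convergence gives $\bar F(h)=\lim_i\bar F(h_i)\in\bar A_{c_0}$. This vector is orthogonal to $\bar B_{c_0}$, which proves (b). □

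**Lemma 2.** *Let $P,P'$ satisfy Assumption 2 with $r$ and $r'$ types, and let $\varphi$ be integrable under both. Then $\mathbb E\varphi(D)=\mathbb E'\varphi(D)$ in either of the following cases:*

*(a) $P$ satisfies (C1) and $P'$ satisfies (C2);*

*(b) $P$ is regular and satisfies (C1)–(C3), and $r'\le r$.*

*Proof.* If $\mathcal D=\emptyset$, then $D=\infty$ under both laws. Otherwise, use (C1) to choose $h\in\mathcal H_{a_0}$ with $F(h)=F(\varphi)$. Lemma 1(a) gives $K\varphi=Kh=K'h$, so
$$\nu:=K'\varphi-K\varphi=K'(\varphi-h).$$
By Lemma 1(b), $\nu$ vanishes on $[c_0,\infty)$. We must show that its total mass is zero.

(a) The vector $F'(\varphi-h)$ is orthogonal to $B'_{c_0}$, which contains $\omega'$ by (C2). The total mass of $\nu$ is therefore $F'(\varphi-h)\cdot\omega'=0$.

(b) Let $V=\{u\cdot G:u\in\mathbb R^r\}$ and $V'=\{u\cdot G':u\in\mathbb R^{r'}\}$. By linear independence, $\dim V=r$ and $V=\{Kg:g\text{ bounded}\}$. Write $\operatorname{res}$ for restriction of measures to $[c_0,\infty)$, and let $N,N'$ be its kernels in $V,V'$. Lemma 1(b) gives $\operatorname{res}V\subset\operatorname{res}V'$.

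Every element of $N$ has the form $u\cdot G$ with
$$u\in B_{c_0}^\perp\subset\mathcal B^\perp\subset\mathcal A\subset A_{a_0},$$
where we used (C3). It therefore equals $Kg=K'g$ for some $g\in\mathcal H_{a_0}$. Hence $N\subset N'$. On the other hand,
$$\dim N'=\dim V'-\dim\operatorname{res}V'\le r-\dim\operatorname{res}V=\dim N.$$
So $N=N'$. Since $\nu\in N'$, we have $\nu=u\cdot G$ for some $u\in\mathcal B^\perp$. Its total mass is $u\cdot\omega$, which is zero by (C2). □

To construct alternatives we use the *independent completion* of two arm laws. Draw $W$, then draw $(U,T,D(W))$ from the law of arm $W$. Draw $D(1-W)$ independently from the response-time marginal of the other arm. The result satisfies Assumption 1, and $D(0)$ and $D(1)$ are independent. It thus satisfies Assumption 4 whenever both arms have responders with finite mean response time.

*Proof of Theorem 1.* Assumption 1 gives $\tau(x)=\mathbb E_{P_1}\varphi(D)-\mathbb E_{P_0}\varphi(D)$. Part (i) follows from Lemma 2(a), and sufficiency in part (ii) follows from Lemma 2(b).

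For necessity, fix an arm in which one of (C1)–(C3) fails. There are then $v\in\mathcal A^\perp$ and $u\in\mathcal B^\perp$ such that
$$\big(v\cdot F(\varphi),\ u\cdot\omega,\ u\cdot v\big)\ne(0,0,0).\tag{2}$$

Suppose that $a\ge c$ for all $a\in\mathcal T$ and $c\in\mathcal D$. Then, almost surely, finite responses occur by each time $a\in\mathcal T$, and $T\ge c$ for each $c\in\mathcal D$. Linear independence gives $\mathcal A=\mathcal B=\mathbb R^r$, contradicting (2). Hence some $a\in\mathcal T$ and $c\in\mathcal D$ satisfy $a<c$. Decreasing $a$ within $\mathcal T$ and increasing $c$ within $\mathcal D$, we may assume $A_a=\mathcal A$ and $B_c=\mathcal B$.

Let $\xi$ be the normalized restriction of the measure $\min_kG_k$ to $(0,a]$. Let $\lambda$ be the normalized restriction of $\min_kF_k$ to $[c,\infty)$. Both are well defined by mutual absolute continuity. With $\delta_\infty$ the point mass at $\infty$, put
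$$G^*_k=G_k+\varepsilon_1v_k\,\xi,\qquad F^*_k=F_k+\varepsilon_2u_k(\lambda-\delta_\infty).$$
For small $|\varepsilon_1|$ and $|\varepsilon_2|$, each new measure lies between one half and three halves of the old one. Each $F_k^*$ has mass one. So does $\sum_kG_k^*$, because $v$ is orthogonal to $(1,\dots,1)\in\mathcal A$. Thus $P^*=\sum_kF_k^*\otimes G_k^*$ is an $r$-type law with the same null sets as $P$, and it satisfies Assumption 3. Moreover,
$$P^*-P=\varepsilon_1(v\cdot F)\otimes\xi+\varepsilon_2(\lambda-\delta_\infty)\otimes(u\cdot G)+\varepsilon_1\varepsilon_2(u\cdot v)(\lambda-\delta_\infty)\otimes\xi .$$

Each term has zero $T$-marginal. Each also vanishes on all Borel subsets of $\{D\le T\}$:

- the first because $\xi$ is carried by $(0,a]$, where $v\cdot F$ vanishes;
- the second because $\lambda-\delta_\infty$ is carried by $[c,\infty]$, and $u\cdot G$ vanishes on $[c,\infty)$;
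- the third because $a<c$.

The $T$-marginal and the restriction to $\{D\le T\}$ determine the observed law, so that law is unchanged. However,
$$\mathbb E^*\varphi(D)-\mathbb E\varphi(D)=\varepsilon_1\,v\cdot F(\varphi)+\varepsilon_2\Delta\,u\cdot\omega+\varepsilon_1\varepsilon_2\Delta\,u\cdot v,\tag{3}$$
where $\Delta=\int\varphi\,d\lambda-\varphi(\infty)=1$. By (2), this polynomial is nonzero at some arbitrarily small $(\varepsilon_1,\varepsilon_2)$. Keep the other arm unchanged and take the independent completion. The result is an equivalent law with a different $\tau(x)$. □

*Proof of Theorem 2.* Assumption 4 gives $\tau_D(x)=\mu_1-\mu_0$. Define $\varphi_w$ using the value of $\mu_w$ under $P$. For an equivalent law $P'$ in the model,
$$\mathbb E_{P_w}\varphi_w(D)=0,\qquad \mathbb E_{P'_w}\varphi_w(D)=P'_w(D<\infty)\,(\mu_w'-\mu_w).$$
So $\mu'_w=\mu_w$ exactly when these two expectations agree. Condition (C2) does not involve $\varphi$, so Lemma 2 proves both sufficiency claims.

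For necessity, repeat the preceding construction. Nondegeneracy allows us to choose $c>\mu_w$. Then $\Delta=\int s\,d\lambda(s)-\mu_w$ is finite and positive, so (3) is again a nonzero polynomial. The independent completion satisfies Assumption 4 and changes exactly one of $\mu_0,\mu_1$. □

*Proof of Proposition 1.* (i) Condition (S2) gives Assumption 2 with one type. By (S3), $T$ exceeds the upper endpoint of the finite response times with positive probability, so independence gives Assumption 3. Constant functions give $\mathcal A=\mathbb R$, and Assumption 3 gives $\mathcal B=\mathbb R$. The equality in Assumption 4 follows from (S5), and finiteness follows from (S3).

(ii) Allowing zero type probabilities, the pairs $(F,G)$ form a complete metric space. For an open interval $I\subset(0,\infty)$ with rational endpoints, let $\mathcal O_I$ be the set on which both families are linearly independent when restricted to $I$. This set is open, since independence is witnessed by a nonzero determinant of the measures evaluated on $r$ subsets of $I$.

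To prove density, take a pair whose $k$th components are nonzero and carried by the $k$th of $r$ disjoint subintervals of $I$. Mix any given pair with it. The two determinants formed on these subintervals are polynomials in the mixing weight, and they are nonzero at weight one. They are therefore nonzero at all sufficiently small positive weights.

By Baire's theorem, $\bigcap_I\mathcal O_I$ is a dense $G_\delta$. On this set $A_a=B_c=\mathbb R^r$ for all $a,c>0$. Every component also charges every interval, which gives positive type probabilities and Assumption 3. □

#### A.2.2 The Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Fix an arm and two equivalent laws in the model. They share the law of $T$ and the set $\mathcal D=(0,q)$. Let $H_t,H_t'$ be the conditional distribution functions of $D$ given $T=t$. Apply (1) at rational times and use continuity. This gives a set $E$ of full $T$-probability such that
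$$H_t=H_t'\ \text{ on }(0,\min(t,q))\qquad\text{for all }t\in E.$$

Fix $t\in E$, and let $s_0>0$ be the largest $s\le q$ such that $H_t=H'_t$ on $(0,s)$. Suppose that $s_0<q$. Assumption 3, applied at some $c\in(s_0,q)$, provides $t_1\in E$ with $t_1>s_0$ such that $H_{t_1}$ is nonconstant on $(0,\min(t_1,q))$. On that interval it equals $H'_{t_1}$.

Thus $\Phi_{t_1}$ is analytic, nondecreasing and nonconstant. The first nonzero term of the Taylor series of $\Phi_{t_1}(y)-\Phi_{t_1}(y_0)$ at $y_0=\alpha(s_0)$ therefore has odd degree $i$ and a positive coefficient. Locally,
$$\Phi_{t_1}(y)-\Phi_{t_1}(y_0)=\chi(y)^i,$$
where $\chi$ is analytic, vanishes at $y_0$, and has an analytic inverse. Define $\chi'$ and the odd integer $i'$ in the same way for the second law.

Let $z(s)$ be the real root of order $ii'$ of $H_{t_1}(s)-H_{t_1}(s_0)$. Near $s_0$, this function is continuous and strictly increasing, and
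$$\alpha(s)=\chi^{-1}\big(z(s)^{i'}\big),\qquad \alpha'(s)=(\chi')^{-1}\big(z(s)^{i}\big).$$
Hence $H_t(s)-H'_t(s)$ is an analytic function of $z(s)$ near zero. It vanishes for small $z<0$, and so it vanishes on a neighborhood of zero. This contradicts the choice of $s_0$.

Therefore $H_t=H'_t$ on $(0,q)$ for all $t\in E$. All remaining mass of $D$ is at $\infty$, so the two joint laws agree. Assumption 1 then identifies $\tau(x)$, and Assumption 4 identifies $\tau_D(x)$. □

*Proof of Theorem 4.* Take two equivalent laws in the model, labeled so that $\ell\le\ell'$. Fix $w$ and a bounded $\varphi$. Since $A_\ell=\mathbb R^r$, there is $h\in\mathcal H_\ell\subset\mathcal H_{\ell'}$ with $F(\varphi-h)=0$ in arm $w$.

By Lemma 1(b), $F'(\varphi-h)$ is orthogonal to $B'_{c_0}=\mathbb R^{r'}$, so it is also zero. If $\mathcal D=\emptyset$, the same conclusion holds because every $F_k$ and $F'_k$ equals $\delta_\infty$.

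By Assumption 1′, $F_k$ is the law of $D(w)$ given $U=k$, and the mean of $h(D(v))$ given $U$ does not depend on $v$. Under either law, it follows that
$$\mathbb E\varphi(D(w))=\mathbb Eh(D(w))=\mathbb Eh(D)=\sum_{v=0}^1P(W=v)\,\mathbb E_{P_v}h(D).$$
Lemma 2(a), applied to $h$ in each arm, shows that the right side is the same under both laws. Since $\varphi$ was arbitrary, the law of $D(w)$ is identifiable. Under Assumption 4, $\tau_D(x)$ is a function of these two marginal laws. □

#### A.2.3 The Proof of Theorem 5

Positive constants $c,C$ depend only on $m,\beta,r,M,L$, and $n$ is large. We first record a standard property of local polynomials.

**Lemma 3.** *Let $0<\eta\le1$. On an event determined by the $(X_i,W_i)$, of probability at least $1-Ce^{-cn\eta^m}$, we have $S_\eta[V]=\sum_i\lambda_i(\eta)V_i$. The weights depend only on the $(X_i,W_i)$, and $\sum_i\lambda_i(\eta)^2\le C/(n\eta^m)$. If $V$ has regression function $f$ in the given arm, the conditional bias is at most $C\|f\|_\beta\,\eta^\beta$.*

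*Proof.* Let $\Xi_i$ be the vector of monomials of degree less than $\beta$ in $(X_i-x_0)/\eta$, set to zero for units not used in the fit. Put $\Gamma=(n\eta^m)^{-1}\sum_i\Xi_i\Xi_i^\top$. The rescaled window contains a cube of side $1/2$ with a vertex at the origin, so $\mathbb E\Gamma\succeq cI$.

By Bernstein's inequality, with the stated probability, $\Gamma\succeq cI/2$ and at most $Cn\eta^m$ of the $\Xi_i$ are nonzero. The weight $\lambda_i$ is the constant-term coordinate of $(n\eta^m)^{-1}\Gamma^{-1}\Xi_i$. Hence $|\lambda_i|\le C/(n\eta^m)$ and $\sum_i|\lambda_i|\le C$. The weights reproduce polynomials of degree less than $\beta$, so Taylor's theorem gives the bias bound. □

**Upper Bound.** Fix an arm and $\varphi\in\{\varphi_Y,\varphi_D\}$. Let $\theta=\mathbb E[\varphi(D)\mid X=x_0,W=w]$, and let $\Omega_j(x)$ have $k$th row $\mathbb E[Z_j^\top\mid U=k,X=x,W=w]$.

The derivatives of $\pi_l$ of order below $l-1$ vanish at $0$ and $1$. Integration by parts therefore gives
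$$\delta^{-l}\int_0^\delta\psi_l(s/\delta)f_k(s\mid x)\,ds=\int_0^1\pi_l(y)\,(\partial_s^{l-1}f_k)(\delta y\mid x)\,dy .$$
By (R1), the entries of $\Omega_j$ have Hölder norm at most $L$, and $\|\Omega_j(x_0)-\Omega\|\le rL\delta_j\le1/(2L)$. So $\Omega_j(x_0)$ has smallest singular value at least $1/(2L)$. Boundedness of $f_k$ also gives
$$\mathbb E\big[|Z_j|^2\mid U,X,W\big]\le C\delta_j^{3-2r}=C\delta_j^{-\kappa-1}.\tag{4}$$

By Assumption 2, the regression functions estimated by $\hat N_j$, $\hat y_j$ and $\hat v_j$ are
$$N_j=Q\Omega_j,\qquad y=QF(\varphi),\qquad v_j=\Omega_j^\top G(I_j).$$
Their Hölder norms are at most $C$, $C$ and $C\delta_j$, respectively. From now on we evaluate them at $x_0$.

Put $b_j=\Omega_j^{-1}F(\varphi)$. Then $|b_j|\le2L\sqrt r$ and $N_jb_j=y$, and $N_j$ has smallest singular value at least $1/(2L^2)$. Since $b_j\cdot v_j=F(\varphi)\cdot G(I_j)$,
$$\Big|\theta-\sum_{j=0}^Jb_j\cdot v_j\Big|\le rL\delta_J\le Cd_n .\tag{5}$$

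Our bandwidths satisfy $n\eta_j^m\ge nd_n^{\max(\gamma,\kappa)}\ge d_n^{-2}/\log n$. Thus the events in Lemma 3 hold for all $j$ and both halves, except with probability $o(\rho_n)$. The estimator is bounded, so we may condition on a design in these events. Write
$$\sigma_j^2=\frac{\delta_j^{-\kappa}}{n\eta_j^m},\qquad \mathsf B=\sum_{j=0}^J\delta_j\eta_j^\beta,\qquad \mathsf V=\sum_{j=0}^J\sigma_j^2 .$$

For the bridge step, let $e_j=2L\sqrt r\,\|\hat N_j-N_j\|+|\hat y_j-y|$. On the feasible ball, $|\hat N_jb-\hat y_j|$ and $|N_jb-y|$ differ by at most $e_j$. Minimality of $\hat b_j$ therefore gives $|N_j(\hat b_j-b_j)|\le2e_j$. By Lemma 3 and (4),
$$\mathbb E|\hat b_j-b_j|\le C\big(\eta_j^\beta+\delta_j^{-1/2}\sigma_j\big).$$
Using $|v_j|\le C\delta_j$, $\sum_j\delta_j\le1$ and the Cauchy–Schwarz inequality, we obtain
$$\mathbb E\Big|\sum_j(\hat b_j-b_j)\cdot v_j\Big|\le C(\mathsf B+\sqrt{\mathsf V}).\tag{6}$$

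For the imputation step, condition also on the first half. The sum $\sum_j\hat b_j\cdot(\hat v_j-v_j)$ has mean at most $C\mathsf B$ in absolute value. The units are independent and the intervals $I_j$ are disjoint, so its variance is at most
$$C\sum_j\sum_i\lambda_i(\eta_j)^2\,\mathbb E\big[|Z_j|^2\,\mathbb I(T\in I_j)\mid X=X_i,W=w\big]\le C\mathsf V .$$
The last inequality uses (4), Assumption 2 and $G_k(I_j\mid x)\le C\delta_j$. Together with (5) and (6), this gives
$$\mathbb E|\hat\theta_w(\varphi)-\theta|\le C(d_n+\mathsf B+\sqrt{\mathsf V})+o(\rho_n).$$

It remains to evaluate the sums.

- If $\gamma>\kappa$, then $\kappa/\gamma<p<1$. Hence $\mathsf B=d_n\sum_j\delta_j^{1-p}\le Cd_n$ and $\mathsf V=d_n^2\sum_j\delta_j^{p\gamma-\kappa}\le Cd_n^2$.
- If $\gamma<\kappa$, then $1<p<\kappa/\gamma$. Hence $\mathsf B=d_n\sum_j(d_n/\delta_j)^{p-1}\le Cd_n$ and $\mathsf V=d_n^2\sum_j(d_n/\delta_j)^{\kappa-p\gamma}\le Cd_n^2$.
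- If $\gamma=\kappa$, then $\mathsf B=(J+1)d_n$ and $\mathsf V=(J+1)d_n^2\log n$, where $J\asymp\log n$.

We have $\rho_n=d_n$ in the first two cases and $\rho_n=d_n\log n$ in the third. This proves the bound for $\hat\tau$. The bound for $\hat\tau_D$ follows because $(u,v)\mapsto u/\max(v,1/L)$ is Lipschitz on $[0,1]^2$, and the true denominators are at least $1/L$.

**Unknown $r$.** The functions $\psi_l$ and the scale $\delta_0$ do not depend on $r$. For $2\le k\le M$, form $N_0$ using the first $k$ features. Its $k$th singular value is at least $1/(2L^2)$ when $k=r$. It is zero when $k>r$, because the matrix factors through $\mathbb R^r$.

Estimate these matrices with bandwidth $n^{-1/(2\beta+m)}$. Let $\hat r$ be the largest $k$ whose estimated $k$th singular value is at least $1/(4L^2)$, or $2$ if there is none. These features are bounded and their regression functions have bounded Hölder norm. Lemma 3 and Chebyshev's inequality thus give
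$$P(\hat r\ne r)\le Cn^{-2\beta/(2\beta+m)}=o(\rho_n).$$
Since the estimators are bounded, using $\hat r$ preserves the rate.

**Lower Bound.** Let $X$ be uniform and $W$ an independent fair coin. In both arms, take
$$f_1(s)=\frac{2-s}8,\qquad f_k(s)=f_1(s)+\frac{s^{k-2}}8\quad(2\le k\le r),\qquad g_k(t)=\frac1{2r}.$$
Put the remaining mass of $F_k$ at $\infty$, and give $G_k$ a further mass $1/(2r)$ in $E_k$. Use the independent completion. Subtracting the first row of $\Omega$ from the others shows that $\Omega$ is invertible, and all singular values of $Q$ equal $1/(2r)$. So this baseline law lies in $\mathcal P_r$ for large $L$.

Let $\Psi$ be smooth and compactly supported, with $0\le\Psi\le1$ and $\Psi(0)=1$. For $\mathcal J\subset\{1,\dots,J\}$ and $\epsilon_j\in(0,1]$, define
$$\zeta(t,x)=c_*\sum_{j\in\mathcal J}\epsilon_j\,\Psi\!\Big(\frac{x-x_0}{\epsilon_j^{1/\beta}}\Big)\mathbb I(t\in I_j).$$
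In the treated arm, replace $g_r$ by $g_r+\zeta$ and $g_1$ by $g_1-\zeta$, and again use the independent completion. Since $\|\zeta(t,\cdot)\|_\beta\le Cc_*$, the new law lies in $\mathcal P_r$ for a small constant $c_*>0$.

Only treated records with $T=t\le1$ are affected. Given $X=x$ and $W=1$:

- the density of a response at $s\le t$ is at least $1/16$ at baseline, and changes by $\zeta s^{r-2}/8$;
- the density of a pending record is at least $5/16$ at baseline, and changes by $-\zeta t^{r-1}/(8(r-1))$.

The chi-square divergence of one record is therefore at most
$$C\iint\zeta(t,x)^2\,t^{2r-3}\,dt\,dx\le C\sum_{j\in\mathcal J}\epsilon_j^{2+\gamma}\delta_j^{2+\kappa}.\tag{7}$$

Put $z=\int\zeta(t,x_0)\,dt=c_*\sum_{j\in\mathcal J}\epsilon_j\delta_j$. At $x_0$, the treated mean of $\varphi_Y$ increases by $z/(8(r-1))$, and that of $\varphi_D$ by $z/(8r)$. If $\theta^*\le1$ is the new mean of $\varphi_Y$, then $\mu_1$ increases by
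$$\frac{z}{8(r-1)\theta^*}\Big(\frac{r-1}r-\mu_1\Big).$$
The baseline $\mu_1$ is an average, with positive weights, of $4/9$ and the numbers $(k-1)/k$ for $2\le k\le r$. It is thus strictly below $(r-1)/r$. Hence both $\tau(x_0)$ and $\tau_D(x_0)$ change by at least $cz$.

Now choose the perturbation as follows.

- If $\gamma>\kappa$, take $\mathcal J=\{1\}$ and $\epsilon_1=d_n$.
- If $\gamma<\kappa$, take $\mathcal J=\{J\}$ and $\epsilon_J=1$.
- If $\gamma=\kappa$, take $\mathcal J=\{1,\dots,J\}$ and $\epsilon_j=d_n/\delta_j$.

In every case, (7) is at most $C/n$ and $z\ge c\rho_n$. The chi-square divergence between the two $n$-sample laws is then at most $e^C-1$.

For two laws with chi-square divergence at most $A$, every test has maximal error probability at least $e^{-A}/4$ (Tsybakov, 2009, Theorem 2.2). Apply this to the test that selects the parameter value nearer to a given estimate. Every estimator of $\tau(x_0)$ or $\tau_D(x_0)$ then has risk at least $c\rho_n$ under one of the two laws. □
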